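\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Exponents of Exact Penalization for Non-Lipschitz\\
Singular Value Minimization with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\ell_p$ minimization with $0<p<1$ and linear constraints, the constraint
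violation is known to be an exact penalty at every local minimizer. We determine
what remains of this result when the entries of a vector are replaced by the
singular values of a matrix. Call the largest $s\in(0,1]$ for which the $s$th
power of the violation is locally exact the penalty exponent. For Schatten-$p$
matrix completion, we show that the penalty exponents are exactly the rational
numbers in $[p,1]$. Each of them occurs at a unique global minimizer of rank two,
whereas the exponent at a local minimizer of rank one is always $1$. More
generally, we find all possible exponents for each concave, strictly increasing
outer function that vanishes at zero, is analytic elsewhere, and is comparable
with every power at zero. In this class, linear constraints always ensure an
ordinary exact penalization if and only if the outer function is $o(t^s)$ for
every $s<1$. Moreover, at rank-two local minimizers of Schatten-$p$ completion,
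the exact penalty parameter can be doubly exponential in the matrix size even
under $D^*$-quasi-normality, and deciding whether such a parameter exists is
coNP-hard.

\medskip
\noindent\textbf{Keywords} Non-Lipschitz program $\cdot$ exact penalization
$\cdot$ Schatten quasi-norm $\cdot$ matrix completion $\cdot$ error bound

\medskip
\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C46 $\cdot$
15A83 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

This paper is concerned with the limits of exact penalization for the matrix
program
\begin{equation}\label{P}
\begin{array}{rl}
\min\limits_{X\in\R^{m\times n}} & J(X):=f(X)+\Phi(X)\\[3pt]
{\rm s.t.} & g(X)\le 0,\quad h(X)=0,
\end{array}
\qquad\qquad \Phi(X):=\sum_{i=1}^d\phi(\sigma_i(X)),
\end{equation}
where $g,h$ are affine, $f$ is real analytic around the point of interest,
$d:=\min\{m,n\}$, and $\sigma_1(X)\ge\dots\ge\sigma_d(X)$ are the singular values
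of $X$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $\phi:[0,\infty)\to[0,\infty)$ is continuous, concave and strictly
increasing, is real analytic on $(0,\infty)$, and satisfies $\phi(0)=0$. For every
$s\in(0,1]$, the limit $\kappa_s:=\lim_{t\downarrow0}\phi(t)/t^s$ exists in
$[0,\infty]$.
\end{assumption}

The main example is $\phi(t)=t^p$ with $p\in(0,1)$. Then $\Phi$ is the $p$th power
of the Schatten-$p$ quasi-norm, a common surrogate for the rank; see, e.g.,
\cite{YueSo}. The main special case of problem \eqref{P} is the \emph{completion
problem}
\begin{equation}\label{MC}
\min\ \Phi(X)\quad{\rm s.t.}\quad X_{ij}=M_{ij}\quad (i,j)\in E,
\end{equation}
where $E$ is a set of observed positions.

For a locally Lipschitz objective, linear constraints can always be penalized
exactly, by Hoffman's error bound \cite{Hoffman} and Clarke's principle
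\cite[Proposition 2.4.3]{Clarke}. For separable non-Lipschitz objectives, exact
penalization was studied by Chen, Lu and Pong \cite{CLP} and by Guo and Ye
\cite{GY}. In \cite[Theorem 2]{GY}, terms of the form $\sum_i\phi_i(\omega_i(x))$
are treated under a local error bound for a \emph{restricted system}, in which the
inner functions responsible for the non-Lipschitz behavior are held fixed. For
$\sum_i|a_i^Tx|^p$ and linear constraints this system is polyhedral, so no
qualification condition is needed \cite[Corollary 4]{GY}. For continuous terms and
no abstract set constraint, another sufficient condition is $D^*$-quasi-normality
\cite[Theorem 3]{GY}. The stationarity results of \cite{GY} were later extended by
Kruger and Mehlitz \cite{KM}.

The Schatten-$p$ term has the form required in \cite[Theorem 2]{GY}, with
$\omega_i=\sigma_i$. It is therefore natural to ask whether linear constraints
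again suffice. The restricted system at a point $X^*$ now consists of the
constraints together with $\sigma_i(X)=0$ for $i>\rank X^*$. Such systems were
studied for special constraint sets by Qian, Pan and Liu \cite{QPL}. For general
linear equations, Chen, Sun and Zhang \cite{CSZ} obtained a H\"older error bound
whose exponent decays exponentially with the dimension. It is also classical that
subanalytic problems admit an exact penalty of some fractional order \cite{LPR}.
These results do not determine the best order. Indeed, the failure of an error
bound does not preclude an exact penalization (Example \ref{ex1}). A lower bound
requires a problem in which the prescribed objective $\Phi$ decreases at the right
rate along almost feasible matrices, although $X^*$ is optimal among the feasible
ones. To our knowledge, the possible orders have not been determined before.

Let $R(X)$ be the distance from $X$ to the feasible region. The \emph{penalty
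exponent} of a local minimizer $X^*$ is the supremum of those $s\in(0,1]$ for which
$X^*$ locally minimizes $J+\rho R^s$ for some $\rho>0$. Put
\[
\Theta_\phi:=\{s\in\Q\cap(0,1]:\kappa_s>0\}.
\]
Our contributions are the following.
\begin{itemize}
\item The penalty exponent of every local minimizer of problem \eqref{P} is
attained and belongs to $\Theta_\phi$ (Theorem \ref{thm:upper}). Conversely, every
element of $\Theta_\phi$ is the exponent at the unique global minimizer of some
completion problem with rational data, and this minimizer can be taken of rank two
(Theorem \ref{thm:real}). For Schatten-$p$ completion the exponents thus form the
set $\Q\cap[p,1]$. In particular, the order $p$, which follows from H\"older
continuity alone, cannot be improved.

\item Rank two is the least rank at which the ordinary penalty can fail in a
completion problem (Theorem \ref{thm:one}). Under Assumption \ref{ass}, this
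penalty is exact for all problems \eqref{P} if and only if $\phi(t)=o(t^s)$ as
$t\downarrow0$ for every $s<1$ (Corollary \ref{cor:dich}). This condition allows
non-Lipschitz functions such as $t\log(1+1/t)$.

\item At rank-two local minimizers of Schatten-$p$ completion problems, the least
exact penalty parameter can be doubly exponential in the matrix size, even with
observed entries in $\{0,\pm1,\pm2\}$ and under $D^*$-quasi-normality (Theorem
\ref{thm:param}). For each fixed $p\in(0,1)$, it is coNP-hard to decide whether the
ordinary penalty is exact at such a minimizer (Theorem \ref{thm:hard}).
\end{itemize}

Our examples encode arithmetic by inner products of vectors in the plane.
Encodings of this kind go back to von Staudt and Mn\"ev \cite{Mnev}; see
\cite{BFS,Shitov} for minimum rank problems and \cite{AAM} for the use of addition
and inversion. Such an encoding controls the low-rank completions but not the
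objective. We add two steps. One prescribes the leading Taylor term of $\Phi$ along
the encoded matrices, and the other makes the encoded point globally optimal among
completions of all ranks.

Section \ref{sec:pre} fixes notation and recalls the tools that we use. Section
\ref{sec:exp} contains the positive results. Section \ref{sec:con} constructs the
completion problems, and Section \ref{sec:lim} derives the lower bounds from them.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm,
$\langle\cdot,\cdot\rangle$ for the associated inner product, $\|\cdot\|_{\op}$ for
the spectral norm, and $\cB_\delta(X)$ for the closed ball of radius $\delta$ about
$X$. The letter $I$ stands for the $2\times2$ identity matrix, and $C$ for a
positive constant that may change from one occurrence to the next.

Let $\cF$ be the feasible region of problem \eqref{P} and
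$R(X):=\min_{X'\in\cF}\|X-X'\|$. By \cite{Hoffman}, $R(X)$ and
$\|g(X)_+\|+\|h(X)\|$ are bounded by constant multiples of each other, so either
may be used in the next definition. For problem \eqref{MC}, we have
$R(X)^2=\sum_{(i,j)\in E}(X_{ij}-M_{ij})^2$.

\begin{definition}
Let $X^*\in\cF$ and $s\in(0,1]$. We say that \emph{order $s$ is exact} at $X^*$ if
$X^*$ is an unconstrained local minimizer of $J+\rho R^s$ for some $\rho>0$. The
supremum of these $s$ is the \emph{penalty exponent} $\theta(X^*)$.
\end{definition}

If order $s$ is exact at $X^*$, then so is every smaller positive order, and $X^*$
is a local minimizer of problem \eqref{P}. Exactness of order $1$ is exact
penalization in the sense of \cite{GY}.

Assumption \ref{ass} implies that $\phi$ is subadditive, that $\phi'$ is positive
and nonincreasing on $(0,\infty)$, and that $\phi(t)\ge\phi(1)t$ on $[0,1]$. In
particular, $1\in\Theta_\phi$. We also use the following standard inequalities;
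see \cite[Chapter 3]{HJ}.

\begin{proposition}\label{prop:sv}
For matrices of compatible sizes,
\[
|\sigma_i(X)-\sigma_i(X')|\le\|X-X'\|_{\op},\qquad
\sigma_i(KXK')\le\|K\|_{\op}\,\sigma_i(X)\,\|K'\|_{\op}.
\]
In particular, no singular value increases when rows or columns are deleted or
replaced by zeros.
\end{proposition}

A function is \emph{globally subanalytic} if it is definable in the o-minimal
structure $\R_{\rm an}$; see \cite{DM}. This class contains all semialgebraic
functions and the restrictions of analytic functions to closed balls inside their
domains. It is closed under sums, compositions, and maximization over globally
subanalytic families of sets. Since $\R_{\rm an}$ is polynomially bounded with field
of exponents $\Q$, Miller's theorem on uniform asymptotics
\cite[Proposition 5.2]{Miller} takes the following form.

\begin{proposition}\label{prop:miller}
Let $\mu:(0,\delta_0]\times(0,1]\to\R$ be globally subanalytic. There is a finite
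set $\Lambda\subset\Q$ such that, for each $\delta\in(0,\delta_0]$, either
$\mu(\delta,t)=0$ for all small $t>0$, or $\mu(\delta,t)/t^\lambda$ has a finite
nonzero limit as $t\downarrow0$ for some $\lambda\in\Lambda$.
\end{proposition}

Finally, $D^*\Phi(X^*)(0)$ denotes the set of matrices $W$ such that $(W,0)$ is a
limit of regular normals to the graph of $\Phi$ at points converging to
$(X^*,\Phi(X^*))$; see \cite{RW}. By \cite[Definition 2]{GY}, a feasible point
$X^*$ of problem \eqref{MC} is $D^*$-quasi-normal whenever
\begin{equation}\label{nnam}
W\in D^*\Phi(X^*)(0),\quad W_{ij}=0\ \ \forall (i,j)\notin E
\quad\Longrightarrow\quad W=0 .
\end{equation}
Only this stronger condition will be used.

\section{Penalty exponents}\label{sec:exp}

In this section we show that every penalty exponent lies in $\Theta_\phi$. We begin
with the bound supplied by the modulus of continuity of $\Phi$.

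\begin{lemma}\label{lem:triv}
Let $X^*$ be a local minimizer of problem \eqref{P}. Then
\begin{equation}\label{triv}
J(X^*)\le J(X)+C\phi(R(X))\quad\text{for all $X$ near $X^*$.}
\end{equation}
Consequently, order $s$ is exact at $X^*$ whenever $\kappa_s<\infty$.
\end{lemma}

\begin{proof}
The projection $\hat X$ of $X$ onto $\cF$ tends to $X^*$ as $X\to X^*$. By
Proposition \ref{prop:sv} and the subadditivity of $\phi$,
\[
J(X^*)\le J(\hat X)\le J(X)+CR(X)+d\,\phi(R(X)).
\]
It remains to use $t\le\phi(t)/\phi(1)$ for $t\in[0,1]$.
\end{proof}

When $\kappa_s=\infty$, it suffices to test matrices of the same rank as $X^*$. The
proof adapts the argument of \cite[Theorem 3.2]{CLP} and \cite[Theorem 2]{GY}.

\begin{lemma}\label{lem:red}
Let $X^*\in\cF$ have rank $r$ and let $\kappa_s=\infty$. Suppose that for some
$\rho>0$,
\[
J(X^*)\le J(X)+\rho R(X)^s\quad\text{for all $X$ of rank $r$ near $X^*$.}
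\]
Then order $s$ is exact at $X^*$.
\end{lemma}

\begin{proof}
There is nothing to prove if $r=d$. Otherwise, for $X$ near $X^*$, let $X_r$ be a
truncation of its singular value decomposition to $r$ terms, and put
$\tau:=\sigma_{r+1}(X)\le\|X-X^*\|$. Then $X_r$ has rank $r$,
$\|X-X_r\|\le\sqrt d\,\tau$, and $\Phi(X)\ge\Phi(X_r)+\phi(\tau)$. Since $f$ and
$R$ are locally Lipschitz and $t\mapsto t^s$ is subadditive,
\[
J(X)+\rho R(X)^s\ge J(X_r)+\rho R(X_r)^s+\phi(\tau)-C\tau^s
\ge J(X^*)+\phi(\tau)-C\tau^s .
\]
As $\kappa_s=\infty$, we have $\phi(\tau)\ge C\tau^s$ for all small $\tau$.
\end{proof}

We can now restrict the possible exponents. Their rationality is a relative of the
rationality of \L ojasiewicz exponents \cite{BR}.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold and let $X^*$ be a local minimizer of problem
\eqref{P}. Then $\theta(X^*)\in\Theta_\phi$, and order $\theta(X^*)$ is exact at
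$X^*$.
\end{theorem}

\begin{proof}
Let $r:=\rank X^*$. Choose $\delta_0>0$ so that \eqref{triv} holds on
$\cB_{\delta_0}(X^*)$, $f$ is analytic on a neighborhood of this ball, and
$\delta_0<\sigma_r(X^*)$ if $r\ge1$. For $\delta\in(0,\delta_0]$ and $t\in[0,1]$,
define
\[
\mu(\delta,t):=\max\{J(X^*)-J(X): X\in\cB_\delta(X^*),\ \rank X=r,\ R(X)\le t\}.
\]
The maximum is taken over a compact semialgebraic set containing $X^*$. The nonzero
singular values of its elements stay in a fixed compact subinterval of
$(0,\infty)$, on which $\phi$ is analytic. Hence $\mu$ is globally subanalytic.
Moreover, by \eqref{triv},
\begin{equation}\label{mubound}
0\le\mu(\delta,t)\le C\phi(t).
\end{equation}
Apply Proposition \ref{prop:miller}. Put $s(\delta):=1$ in its first alternative
and $s(\delta):=\min\{1,\lambda\}$ in its second. Then, for $s\in(0,1]$,
\begin{equation}\label{muorder}
\mu(\delta,t)=O(t^s)\ \text{ as }t\downarrow0
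\quad\Longleftrightarrow\quad s\le s(\delta).
\end{equation}
If $s(\delta)<1$, then \eqref{mubound} gives $t^{s(\delta)}\le C\phi(t)$ for small
$t>0$, so that $s(\delta)>0$ and $\kappa_{s(\delta)}>0$. Thus
$s(\delta)\in\Theta_\phi$ for every $\delta$. Since $s(\delta)$ takes finitely many
values, it has a largest value $\theta\in\Theta_\phi$.

If order $s$ is exact, then $\mu(\delta,t)\le\rho t^s$ for some $\delta$ and $\rho$,
and hence $s\le\theta$ by \eqref{muorder}. It remains to show that order $\theta$
is exact. If $\kappa_\theta<\infty$, this is Lemma \ref{lem:triv}. If
$\kappa_\theta=\infty$, choose $\delta$ with $s(\delta)=\theta$. By
\eqref{mubound} and \eqref{muorder}, there is $\rho>0$ such that
$\mu(\delta,t)\le\rho t^\theta$ for all small $t\ge0$. Taking $t=R(X)$ verifies the
hypothesis of Lemma \ref{lem:red}.
\end{proof}

For completion problems, minimizers of rank one behave as in the vector case.

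\begin{theorem}\label{thm:one}
Let Assumption \ref{ass} hold and let $X^*$ be a local minimizer of problem
\eqref{MC} with $\rank X^*\le1$. Then order $1$ is exact at $X^*$.
\end{theorem}

\begin{proof}
The case $X^*=0$ is clear, and the case $\kappa_1<\infty$ is covered by Lemma
\ref{lem:triv}. So let $\rank X^*=1$ and $\kappa_1=\infty$. The nonzero entries of
$X^*$ occupy a product $G$ of a set of rows and a set of columns. Let $X$ be a
rank-one matrix near $X^*$, and obtain $X'$ from $X$ by setting the entries outside
$G$ to zero. Then $X'$ is a rank-one matrix near $X^*$ and $\Phi(X')\le\Phi(X)$.

On $G$, the ratios $X'_{ij}/X^*_{ij}$ form a rank-one matrix with entries near $1$.
Hence $W'_{ij}:=\log(X'_{ij}/X^*_{ij})$ defines a small element of the linear space
$\mathcal L$ of arrays $(\alpha_i+\beta_j)_{(i,j)\in G}$, and
$|W'_{ij}|\le CR(X)$ on $E\cap G$. Let $W''$ be the orthogonal projection of $W'$
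onto the subspace of arrays in $\mathcal L$ that vanish on $E\cap G$. This subspace
is the kernel of the restriction to $E\cap G$, so $\|W'-W''\|\le CR(X)$.

Define $X''_{ij}:=X^*_{ij}\exp(W''_{ij})$ on $G$ and $X''_{ij}:=0$ elsewhere. Then
$X''$ is a feasible rank-one matrix near $X^*$ with $\|X''-X'\|\le CR(X)$. Since
$\phi$ is Lipschitz near $\|X^*\|>0$,
\[
\Phi(X^*)\le\Phi(X'')=\phi(\|X''\|)\le\phi(\|X'\|)+CR(X)\le\Phi(X)+CR(X).
\]
Lemma \ref{lem:red} completes the proof.
\end{proof}

The next example shows that Theorem \ref{thm:one} covers cases in which the
restricted system has no local error bound.

\begin{example}\label{ex1}
Consider the $2\times2$ completion problem with constraints $X_{11}=1$ and
$X_{22}=0$. The matrix $X^*=\diag(1,0)$ is a global minimizer, and order $1$ is
exact there. The feasible matrices of rank one satisfy $X_{12}X_{21}=0$. The
rank-one matrix $\left(\begin{smallmatrix}1&t\\t&t^2\end{smallmatrix}\right)$ is at
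distance at least $|t|$ from them, but its violation is only $t^2$.
\end{example}

For general linear constraints and $p\le1/2$, the ordinary penalty can be made to
fail by a $2\times2$ tangency of the kind familiar from semidefinite programming
\cite{Sturm}.

\begin{example}\label{ex2}
Let $f=0$ and $\phi(t)=t^p$ with $0<p\le1/2$, and let $\cF$ be the line of matrices
$\left(\begin{smallmatrix}1-t&t\\t&0\end{smallmatrix}\right)$. Along this line,
\[
\Phi=1-pt+|t|^{2p}(1+O(t))+O(t^2),
\]
so $t=0$ gives a local minimizer. Replacing the zero entry by $t^2/(1-t)$ gives a
rank-one matrix with $\Phi=1-pt+O(t^2)$ and $R=O(t^2)$. Hence no order $s>1/2$ is
exact.
\end{example}

In Example \ref{ex2}, the objective decreases like $t$ along a curve on which the
violation grows like $t^2$. To obtain the exponent $l/j$, we need a decrease like
$t^l$ against a violation like $t^j$. Thus all lower-order terms of $\Phi$ must
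cancel, and we want to achieve this by prescribing individual entries only.

\section{Completion problems with minimizers of rank two}\label{sec:con}

The entries of a rank-two matrix are inner products of vectors in $\R^2$, one
vector for each row and one for each column. We first describe systems of such
vectors. Put $e_1:=(1,0)$, $e_2:=(0,1)$ and $e_3:=(1,1)$.

\begin{definition}\label{def:net}
A \emph{network} with $k$ inputs is a finite ordered list of vectors in $\R^2$,
each labelled as a \emph{row} or a \emph{column}, together with equations of the
following form.
\begin{itemize}
\item The first four vectors, called \emph{anchors}, are fixed. They are the rows
$e_1,e_2$ and the columns $e_1,e_2$. All other vectors are unknowns.
\item The next $k$ vectors, called \emph{inputs}, are rows. Each input $w$ has the
single equation $\langle w,e_2\rangle=0$, involving the anchor column $e_2$. We
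write the $i$th input as $(1+z_i,0)$.
\item Each later vector $w$ has two \emph{parents} $w',w''$, which are distinct
earlier members of the list with the label opposite to that of $w$. Its equations
are $\langle w',w\rangle=\alpha$ and $\langle w'',w\rangle=\beta$, with given
$\alpha,\beta\in\Q$.
\end{itemize}
We require that the equations have a solution with $z=0$, and that in every real
solution the two parents of each vector be linearly independent.
\end{definition}

A solution is therefore determined by $z\in\R^k$. By Cramer's rule, a solution
exists for all $z$ near $0$ and depends analytically on $z$. Let $U(z)$ and $V(z)$
be the two-column matrices that list its non-anchor rows and its non-anchor
columns, respectively. Put $A:=U(0)^TU(0)$ and $B:=V(0)^TV(0)$.

\begin{definition}\label{def:type}
Let $c,q\in\Q[z_1,\dots,z_k]$, where $c(0)=0$ and $q$ is homogeneous of degree
$l\ge1$. A network has \emph{output} $c$ if it has a distinguished row $w_o$, with
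two non-anchor parents, that equals $(1+c(z),0)$ in every solution. It is of
\emph{type} $(c,q)$ if, in addition,
\begin{equation}\label{bal}
U(z)^TU(z)=A-q(z)I+O(\|z\|^{l+1}),\qquad V(z)^TV(z)=B+O(\|z\|^{l+1}).
\end{equation}
\end{definition}

We say that a rational function $x(z)$ is \emph{stored} in a network if, in every
solution, $x(z)$ is defined and nonzero and three specified columns equal
$e_1/x(z)$, $e_2/x(z)$ and $e_3/x(z)$. All our networks contain the constant row
$(1,-1)$ and the constant columns $(1,-1)$ and $e_3$, with anchors as parents. Thus
the constant $1$ is stored. Also, for each $e\in\{e_1,e_2,e_3\}$, a nonzero vector
$e^\perp$ orthogonal to $e$ is available with either label.

Each of the following operations appends one vector and preserves the requirements
of Definition \ref{def:net}.
\begin{itemize}
\item[(O1)] Let $w$ be in the list, let $e\in\{e_1,e_2,e_3\}$ satisfy
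$\langle w(0),e\rangle\ne0$, and let $\alpha\in\Q\setminus\{0\}$. Append
$\alpha e/\langle w,e\rangle$ with the label opposite to that of $w$. Its parents
are $w,e^\perp$ and its right-hand sides are $\alpha,0$. The parents are
independent in every solution, since otherwise these two equations would be
inconsistent.
\item[(O2)] Let $x,y$ be stored and $\alpha,\beta\in\Q$. Append the row
$(\alpha x,\beta y)$, with parents $e_1/x,e_2/y$ and right-hand sides
$\alpha,\beta$.
\item[(O3)] Let $x,y$ be stored and let the row $(x,-y)$ be in the list. Append the
column $(y/x,1)$, with parents $(x,-y),e_2$ and right-hand sides $0,1$.
\item[(O4)] Let $w$ have parents and let $\lambda\in\Q$. Append $\lambda w$, with
the same label and parents as $w$ and with right-hand sides multiplied by $\lambda$.
\end{itemize}

\begin{lemma}\label{lem:arith}
The functions $1+z_i$ can be stored. If $x,y$ are stored, then a bounded number of
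operations stores $x/y$, $xy$, or any rational combination $\alpha x+\beta y$ that
is nonzero at $z=0$. Consequently, every $P\in\Q[z]$ with $P(0)=1$ can be stored.
\end{lemma}

\begin{proof}
Let $w$ be a row such that $u:=\langle w,e_3\rangle$ is nonzero at $z=0$. By (O1)
with $\alpha\in\{1,2\}$, we append successively the column $e_3/u$, the row $ue_3$,
and the columns $e_1/u$ and $e_2/u$. This stores $u$. Applying the procedure to an
input stores $1+z_i$, and applying it to the row in (O2) stores $\alpha x+\beta y$.
By (O2), (O3) and (O1), we can append the row $(x,-y)$, the column $(y/x,1)$ and
the row $(x/y,0)$. Hence we can store $x/y$, and also $xy=x/(1/y)$.

Finally, write $P=1+\sum_\gamma b_\gamma(x_\gamma-1)$, where the $x_\gamma$ are
monomials in $1+z_1,\dots,1+z_k$ and $b_\gamma\in\Q$. Each $x_\gamma$ can be
stored. If a partial sum $y$ is stored, we store
$u:=b_\gamma x_\gamma+(1-b_\gamma)$, then $y+u$, and then the next partial sum
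$y+u-1$. Their values at $z=0$ are $1$, $2$ and $1$.
\end{proof}

Every vector used in a computation contributes to $U^TU$ or $V^TV$, including the
vectors that compute a correction to these matrices. To obtain \eqref{bal}, we
therefore compute all corrections that might be needed first, and afterwards only
append copies of them.

\begin{lemma}\label{lem:bal}
For all $c,q$ as in Definition \ref{def:type}, there is a network of type $(c,q)$.
If the degrees of $c$ and $q$ are bounded by a constant, then the network and its
solution at $z=0$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Store $1+c$ in non-anchor columns and append $w_o$ by (O2). For each multi-index
$\gamma$ with $1\le|\gamma|\le l$, store $1+z^\gamma$ and $1-z^\gamma$, and append
the rows $(1\pm z^\gamma)e$ for $e\in\{e_1,e_2,e_3\}$. The columns
$e/(1\mp z^\gamma)$ are already present. Thus, for each $\gamma$, each $e$, each
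sign and each label, the network contains a vector $w$ with parents such that
\begin{equation}\label{jet}
ww^T=ee^T\pm2z^\gamma ee^T+O(\|z\|^{|\gamma|+1}).
\end{equation}
From now on we use only (O4).

Note that $U^TU$ is the sum of $ww^T$ over all non-anchor rows. Let $1\le j\le l$,
and suppose that the Taylor expansion of $U^TU+qI$ has no terms of degrees
$1,\dots,j-1$. The three matrices $ee^T$ form a basis of the symmetric $2\times2$
matrices. So the part of degree $j$ can be written as
\[
-\sum_{|\gamma|=j}\ \sum_{e}t_{\gamma,e}\,z^\gamma ee^T,\qquad t_{\gamma,e}\in\Q .
\]
For each nonzero $t_{\gamma,e}$, write $|t_{\gamma,e}|/2=\sum_i\lambda_i^2$ with
rational $\lambda_i$. Append the rows $\lambda_iw$, where $w$ is the row in
\eqref{jet} with the sign of $t_{\gamma,e}$. This adds
\[
\tfrac12|t_{\gamma,e}|\,ee^T+t_{\gamma,e}\,z^\gamma ee^T+O(\|z\|^{j+1})
\]
to $U^TU$ and leaves $V$ unchanged. The part of degree $j$ is thereby removed, and
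no term of degree $1,\dots,j-1$ is created. Doing this for $j=1,\dots,l$ gives the
first relation in \eqref{bal}. The same procedure for the columns, with $0$ in
place of $q$, gives the second.

It remains to justify the sums of squares and the running time. A positive fraction
$u/v$ equals $uv/v^2$, and the binary expansion of $uv$ writes $uv$ as a sum of at
most $2(1+\log_2uv)$ squares of powers of two. If the degrees are bounded, the
first stage uses polynomially many operations. Each coordinate that it produces is
a quotient of polynomials of bounded degree and polynomial bit size, with
denominator nonzero at $0$. Hence the Taylor coefficients up to degree $l$ are
computable in polynomial time. There are $2l$ correction rounds, and each increases
the encoding length at most polynomially.
\end{proof}

We next turn a network of type $(c,q)$ into a completion problem. Fix a rational
$\varepsilon\in(0,1]$. For matrices $U,V$ of the same sizes as $U(0),V(0)$, put
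\[
X_\varepsilon(U,V):=\begin{pmatrix}I\\ \varepsilon U\end{pmatrix}
\begin{pmatrix}I&\varepsilon V^T\end{pmatrix}
=\begin{pmatrix}I&\varepsilon V^T\\ \varepsilon U&\varepsilon^2UV^T\end{pmatrix},
\]
and let $X(z):=X_\varepsilon(U(z),V(z))$ and $X^*:=X(0)$. Each entry of
$X_\varepsilon(U,V)$ is the inner product of a row and a column of the network,
multiplied by $1$, $\varepsilon$ or $\varepsilon^2$. Hence each equation of the
network prescribes one entry, and so does the \emph{output equation}
$\langle w_o,e_1\rangle=1$, which involves the anchor column $e_1$. These positions
are pairwise distinct. Let $E$ consist of them and of the leading $2\times2$ block,
and let $M_{ij}:=X^*_{ij}$ on $E$. We call the resulting problem \eqref{MC} the
\emph{associated problem}. Its data are rational, $X^*$ is feasible and has rank
two, and
\begin{equation}\label{res}
R(X(z))=\varepsilon|c(z)|.
\end{equation}

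We need two estimates. For arbitrary $(U,V)$, let $1+z_i$ be the first coordinate
of the $i$th input, and let $\zeta$ be the vector of residuals of the network
equations. The polynomial map $(U,V)\mapsto(z,\zeta)$ assigns two coordinates to
each non-anchor vector. Its Jacobian at $(U(0),V(0))$ is block triangular, and its
$2\times2$ diagonal blocks are nonsingular because parents are independent. Thus it
is a local diffeomorphism, and it sends $(U(z),V(z))$ to $(z,0)$. Let $\Delta(U,V)$
be the norm of the vector formed by $\zeta$ and the residual of the output
equation. Then, for $(U,V)$ near $(U(0),V(0))$,
\begin{equation}\label{chart}
\|U-U(z)\|+\|V-V(z)\|+|c(z)|\le C\,\Delta(U,V).
\end{equation}
Neither the neighborhood nor the constant depends on $\varepsilon$.

For the second estimate, let $\psi(t):=\phi(\sqrt t)$ and define
$H(S,T):=\tr\psi(T^{1/2}ST^{1/2})$ for positive definite $2\times2$ matrices $S,T$.
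The function $H$ is smooth because $\psi$ is analytic on $(0,\infty)$. The
factorization of $X_\varepsilon(U,V)$ gives
\begin{equation}\label{H}
\Phi(X_\varepsilon(U,V))=H(I+\varepsilon^2U^TU,\ I+\varepsilon^2V^TV).
\end{equation}
Expanding $H$ at $S=I+\varepsilon^2A$, $T=I+\varepsilon^2B$ and using \eqref{bal},
we obtain
\begin{equation}\label{obj}
\Phi(X(z))=\Phi(X^*)-a\,q(z)+O(\|z\|^{l+1}),
\end{equation}
where
\begin{equation}\label{a}
a:=\varepsilon^2\tr\big(\psi'(T^{1/2}ST^{1/2})\,T\big)
\ge\varepsilon^2\,\frac{\phi'(\sigma_1(X^*))}{\sigma_1(X^*)}>0 .
\end{equation}
The inequality holds because $\psi'(t)=\phi'(\sqrt t)/(2\sqrt t)$ is decreasing and
$\tr T\ge2$.

These estimates reduce exactness at $X^*$ to a comparison between $c$ and $q$.

\begin{proposition}\label{prop:local}
Consider the problem associated with a network of type $(c,q)$, where $q$ has
degree $l$, and let $s\in(0,1]$.
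\begin{itemize}
\item[\rm(i)] If $X^*$ is a local minimizer of $\Phi+\rho R^s$, then
$a\,q(z)\le\rho\,\varepsilon^s|c(z)|^s+O(\|z\|^{l+1})$ as $z\to0$.
\item[\rm(ii)] If $\kappa_s=\infty$ and $\|z\|^l\le C|c(z)|^s$ near $0$, then order
$s$ is exact at $X^*$. In particular, $X^*$ is a local minimizer of the associated
problem.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{res} and \eqref{obj}. In part (ii), constants may
depend on $\varepsilon$. A rank-two matrix $X$ near $X^*$ has an invertible leading
block $P$, and hence
\begin{equation}\label{param}
X=\begin{pmatrix}P&\varepsilon V^T\\ \varepsilon U&\varepsilon^2UP^{-1}V^T\end{pmatrix}
\end{equation}
with $(U,V)$ near $(U(0),V(0))$. Since $\|P-I\|\le R(X)$, we have
$\|X-X_\varepsilon(U,V)\|\le CR(X)$. It follows that
$\Delta(U,V)\le\varepsilon^{-2}R(X_\varepsilon(U,V))\le CR(X)$, and \eqref{chart}
gives
\[
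\|X-X(z)\|+|c(z)|\le CR(X).
\]
The function $\Phi$ is Lipschitz on the rank-two matrices near $X^*$. Thus, by
\eqref{obj},
\[
\Phi(X)\ge\Phi(X(z))-CR(X)\ge\Phi(X^*)-C\|z\|^l-CR(X)\ge\Phi(X^*)-CR(X)^s .
\]
Now apply Lemma \ref{lem:red}.
\end{proof}

The parameter $\varepsilon$ serves to make $X^*$ globally optimal. Violating the
network equations can save an amount proportional to $\varepsilon^2$, but it creates
a third singular value whose cost is at least proportional to $\varepsilon^{2s}$.

\begin{proposition}\label{prop:global}
Let a network of type $(c,q)$ be given, where $q$ has degree $l$, and let
$s\in(0,1)$ satisfy $\kappa_s>0$. Suppose that $c(z)\ne0$ for all $z\ne0$ and that
$\|z\|^l\le C|c(z)|^s$ near $0$. Then, for all sufficiently small $\varepsilon$,
the matrix $X^*$ is the unique global minimizer of the associated problem.
\end{proposition}

\begin{proof}
Let $X$ be feasible with $\Phi(X)\le\Phi(X^*)$. We show that $X=X^*$. All constants
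below are independent of $\varepsilon$ and $X$, and the required smallness of
$\varepsilon$ is independent of $X$. Since $\kappa_s>0$, there is $b>0$ such that
$\phi(t)\ge bt^s$ on $[0,1]$.

The leading block of $X$ is $I$, so there are unique $U,V,Y$ such that
\begin{equation}\label{schur}
X=X_\varepsilon(U,V)+\begin{pmatrix}0&0\\0&\varepsilon^2Y\end{pmatrix}
=\begin{pmatrix}I&0\\ \varepsilon U&I_{m-2}\end{pmatrix}
\begin{pmatrix}I&0\\0&\varepsilon^2Y\end{pmatrix}
\begin{pmatrix}I&\varepsilon V^T\\0&I_{n-2}\end{pmatrix}.
\end{equation}
Put $y:=\|Y\|_{\op}$. By feasibility, $(U,V)$ satisfies every equation that
involves an anchor, and the residual of any other equation is an entry of $-Y$.
Hence
\begin{equation}\label{Dy}
\Delta(U,V)\le Cy .
\end{equation}

We first bound $U$, $V$ and $y$. By \eqref{H}, we have
$\Phi(X^*)\le2\phi(1)+C\varepsilon^2$. Comparing $X$ with its first two columns
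gives $\sigma_1(X)^2\ge1+\varepsilon^2\|U\|_{\op}^2$ and $\sigma_2(X)\ge1$.
Therefore
\[
\big[\psi(1+\varepsilon^2\|U\|_{\op}^2)-\psi(1)\big]+\phi(\sigma_3(X))
\le C\varepsilon^2 .
\]
As $\psi$ is concave and strictly increasing,
$\psi(1+t)-\psi(1)\ge(\psi(2)-\psi(1))\min\{t,1\}$ for $t\ge0$. For small
$\varepsilon$ it follows that $\|U\|_{\op}\le C$ and
$\sigma_3(X)\le C\varepsilon^{2/s}$. Using the first two rows instead gives
$\|V\|_{\op}\le C$. Thus, for small $\varepsilon$, the inverses of the two
triangular factors in \eqref{schur} have spectral norm at most $2$. By Proposition
\ref{prop:sv},
\[
\min\{1,\varepsilon^2y\}\le\sigma_3\big(\diag(I,\varepsilon^2Y)\big)
\le4\sigma_3(X)<1 .
\]
Consequently,
\begin{equation}\label{s3}
\sigma_3(X)\ge\varepsilon^2y/4,\qquad y\le C\varepsilon^{2/s-2}.
\end{equation}

We next locate $(U,V)$. The continuous function $\Delta$ vanishes only at
$(U(0),V(0))$, because a solution of the network is determined by $z$ and the
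output equation forces $c(z)=0$. The pair $(U,V)$ lies in a fixed compact set. By
\eqref{Dy} and \eqref{s3}, $\Delta(U,V)\le C\varepsilon^{2/s-2}$, and this bound
tends to zero because $s<1$. Hence, for small $\varepsilon$, we have $y\le1$, and
$(U,V)$ is so close to $(U(0),V(0))$ that \eqref{bal}, \eqref{chart} and the
hypothesis on $c$ apply. They give $\|z\|^l\le Cy^s$ and
\[
\|U^TU-A\|+\|V^TV-B\|\le C(y+\|z\|^l)\le Cy^s .
\]
Since $H$ is Lipschitz near $(I,I)$, formula \eqref{H} yields
\[
\Phi(X_\varepsilon(U,V))\ge\Phi(X^*)-C\varepsilon^2y^s .
\]

Finally, the two largest singular values of $X$ and of $X_\varepsilon(U,V)$ are at
least $1$, and corresponding ones differ by at most $\varepsilon^2y$. The function
$\phi$ is Lipschitz on $[1,\infty)$. Together with \eqref{s3}, this gives
\[
0\ge\Phi(X)-\Phi(X^*)\ge\phi(\sigma_3(X))-C\varepsilon^2y-C\varepsilon^2y^s
\ge\big(4^{-s}b\,\varepsilon^{2s}-C\varepsilon^2\big)\,y^s .
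\]
The last bracket is positive for small $\varepsilon$. Hence $y=0$, so that
$\Delta(U,V)=0$ and $X=X^*$.
\end{proof}

\section{Limits of exact penalization}\label{sec:lim}

Our main result is that Theorem \ref{thm:upper} lists precisely the exponents that
occur, even within the class of completion problems.

\begin{theorem}\label{thm:real}
Let Assumption \ref{ass} hold and let $\theta\in\Theta_\phi$. Then there is a
completion problem \eqref{MC} with rational data that has a unique global minimizer
$X^*$, with $\rank X^*=2$ and $\theta(X^*)=\theta$.
\end{theorem}

\begin{proof}
For $\theta=1$, observe all entries of $I$ and note that $\Phi$ is Lipschitz near
$I$. Otherwise write $\theta=l/j$ with integers $1\le l<j$. By Lemma \ref{lem:bal},
there is a network with one input and of type $(c,q)$, where
\[
c(z):=z^j,\qquad q(z):=z^l .
\]
Since $|z|^l=|c(z)|^\theta$ and $\kappa_\theta>0$, Proposition \ref{prop:global}
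shows that $X^*$ is the unique global minimizer of the associated problem for a
small rational $\varepsilon$. Order $\theta$ is exact at $X^*$, by Lemma
\ref{lem:triv} if $\kappa_\theta<\infty$ and by Proposition \ref{prop:local}(ii) if
$\kappa_\theta=\infty$. If order $s$ is exact, then Proposition
\ref{prop:local}(i) gives $az^l\le\rho\,\varepsilon^sz^{js}+O(z^{l+1})$ as
$z\downarrow0$. As $a>0$, this forces $s\le l/j$.
\end{proof}

In particular, \cite[Corollary 4]{GY} has no analogue for the Schatten quasi-norm,
however close $p$ is to $1$.

\begin{corollary}\label{cor:schatten}
Let $\phi(t)=t^p$ with $p\in(0,1)$. The penalty exponents at local minimizers of
completion problems form the set $\Q\cap[p,1]$. Order $p$ is exact at every local
minimizer. For each $s\in(p,1]$, there is a completion problem with a unique global
minimizer, of rank two, such that for every $\rho>0$ all global minimizers of
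$\Phi+\rho R^s$ are infeasible.
\end{corollary}

\begin{proof}
Here $\Theta_\phi=\Q\cap[p,1]$, so the first two assertions follow from Theorems
\ref{thm:upper} and \ref{thm:real}. For the last, apply Theorem \ref{thm:real} with
a rational $\theta\in[p,s)$. A feasible global minimizer of $\Phi+\rho R^s$ would
solve problem \eqref{MC} and hence equal $X^*$. Order $s$ would then be exact at
$X^*$, a contradiction.
\end{proof}

We can also identify the outer functions for which linear constraints need no
qualification condition.

\begin{corollary}\label{cor:dich}
Under Assumption \ref{ass}, the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] Order $1$ is exact at every local minimizer of every problem
\eqref{P}.
\item[\rm(ii)] Order $1$ is exact at every rank-two matrix that is the unique global
minimizer of a completion problem \eqref{MC}.
\item[\rm(iii)] $\phi(t)=o(t^s)$ as $t\downarrow0$ for every $s\in(0,1)$.
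\end{itemize}
\end{corollary}

\begin{proof}
If (iii) holds, then $\Theta_\phi=\{1\}$, and (i) follows from Theorem
\ref{thm:upper}. Clearly (i) implies (ii). If (iii) fails, then $\kappa_s>0$ for
some $s<1$. Every rational number in $[s,1)$ then lies in $\Theta_\phi$, and (ii)
fails by Theorem \ref{thm:real}.
\end{proof}

The function $\phi(t)=t\log(1+1/t)$ satisfies Assumption \ref{ass} and condition
(iii), although $\phi(t)/t\to\infty$ as $t\downarrow0$. So the dividing line in
Corollary \ref{cor:dich} is not Lipschitz continuity.

We next consider the size of the penalty parameter when order $1$ is exact. For the
nuclear norm, $\rho=\sqrt d$ always suffices in problem \eqref{MC}, because this is
a Lipschitz constant of the objective. For $p<1$, the parameter may need
exponentially many digits, even under the hypothesis of \cite[Theorem 3]{GY}. The
proof uses repeated squaring, as in Khachiyan's example in semidefinite programming
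(see \cite{PT}). Here, however, the entries of the minimizer remain bounded.

\begin{theorem}\label{thm:param}
There is an absolute constant $C_0$ with the following property. For each integer
$N\ge1$, there are a completion problem with at most $C_0N$ rows and columns and
observed entries in $\{0,\pm1,\pm2\}$, and a feasible matrix $X^*$ of rank two with
$|X^*_{ij}|\le C_0$ and $\sigma_2(X^*)\ge1$, such that for $\phi(t)=t^p$ and every
$p\in(0,1)$:
\begin{itemize}
\item[\rm(i)] $X^*$ is a $D^*$-quasi-normal local minimizer at which order $1$ is
exact;
\item[\rm(ii)] if $X^*$ is a local minimizer of $\Phi+\rho R$, then
$\rho\ge p\,2^{2^N}/(C_0N^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
We use one input and store $x:=1+z$ and $1-z=2-x$. We also store the constants $2$,
$3$, $y_0:=3/2$ and
\[
y_{i+1}:=(y_i^2+2)-2y_i,\qquad i=0,\dots,N-1 .
\]
Since $y_{i+1}-1=(y_i-1)^2$, we have $y_N=1+\eta$ with $\eta:=2^{-2^N}$. Next we
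store
\[
\big((xy_N+2)-x\big)-y_N=1+\eta z
\]
and append the output row. By Lemma \ref{lem:arith} and its proof, this gives a
network $\mathcal N_0$ with output $c(z)=\eta z$, with $O(N)$ vectors, and with
right-hand sides in $\{0,\pm1,\pm2\}$. At $z=0$ all stored values lie in $[2/3,5]$,
so all vectors are bounded by an absolute constant.

Lemma \ref{lem:bal} would introduce long rational numbers, so we obtain \eqref{bal}
by symmetry instead. Append the row $(1-z,0)$ by (O2) and call it the twin of the
input. Each anchor is its own twin. For each later vector $w$ of $\mathcal N_0$ in
turn, append a twin with the same label and right-hand sides, whose parents are the
twins of the parents of $w$. In every solution, the twins solve the equations of
$\mathcal N_0$ with input parameter $-z$. Hence we again have a network, the twin of
$w(z)$ is $w(-z)$, and $U^TU$ and $V^TV$ are even functions of $z$. Finally, append
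the rows $(1-z)e_1$ and $(1-z)e_2$, which add $(1-z)^2I$ to $U^TU$. The resulting
network is of type $(\eta z,2z)$, with $l=1$.

Take the associated problem with $\varepsilon=1$. Its size, its data and the entries
of $X^*$ are as asserted, and $\sigma_2(X^*)\ge1$ because the leading block of
$X^*$ is $I$. By Proposition \ref{prop:local}(ii), $X^*$ is a local minimizer at
which order $1$ is exact. If $X^*$ locally minimizes $\Phi+\rho R$, then
Proposition \ref{prop:local}(i) gives $\rho\eta\ge2a$. Since
$1\le\sigma_1(X^*)\le CN$, inequality \eqref{a} gives
$a\ge p\,\sigma_1(X^*)^{p-2}\ge p/(CN^2)$. This proves (ii).

It remains to verify \eqref{nnam}. Let $K\in\R^{m\times m}$ and
$K'\in\R^{n\times n}$. For any $X$, Proposition \ref{prop:sv} gives
\[
|\Phi(e^{tK}Xe^{tK'})-\Phi(X)|
\le\big(e^{p|t|(\|K\|_{\op}+\|K'\|_{\op})}-1\big)\Phi(X).
\]
Let $(W,\xi)$ be a regular normal to the graph of $\Phi$ at $(X,\Phi(X))$. Testing
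it along the curve $e^{tK}Xe^{tK'}$ for both signs of $t$ yields
\[
|\langle W,KX+XK'\rangle|\le|\xi|\,p\,(\|K\|_{\op}+\|K'\|_{\op})\,\Phi(X).
\]
Passing to the limit, we see that every $W\in D^*\Phi(X^*)(0)$ is orthogonal to all
matrices $KX^*+X^*K'$. These matrices form the tangent space $\mathcal T$ at $X^*$
to the manifold of rank-two matrices.

By \eqref{param}, this manifold has local coordinates $(P,z,\zeta)$. The observed
leading block equals $P$. For $P=I$, the other observed entries are the components
of $\zeta$, up to additive constants, and the output entry. The derivative of the
output entry with respect to $z$ at $X^*$ is $\eta\ne0$. Hence the restriction map
$\mathcal T\to\R^E$ is surjective. A matrix that vanishes outside $E$ and is
orthogonal to $\mathcal T$ must therefore be zero, which is \eqref{nnam}.
\end{proof}

Our last result shows that, unless ${\rm P}={\rm NP}$, no condition that can be
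checked in polynomial time characterizes exact penalization for Schatten-$p$
completion. This is so even if local optimality is known in advance. The encoding of
a subset sum problem by a quartic form is standard; compare \cite{MK}.

\begin{theorem}\label{thm:hard}
Fix $p\in(0,1)$ and a rational $\theta\in(p,1)$, and let $\phi(t)=t^p$. Consider as
input a completion problem with rational data and a rational matrix $X^*$ of rank
two, promised to be a local minimizer with $\theta(X^*)\in\{\theta,1\}$. It is
coNP-hard to decide whether order $1$ is exact at $X^*$.
\end{theorem}

\begin{proof}
The partition problem asks whether, for given integers $b_1,\dots,b_k$, there is
$z\in\{-1,1\}^k$ with $\sum_ib_iz_i=0$. It is NP-complete \cite{GJ}. The
nonnegative quartic form
\[
Q(z):=\sum_{i=1}^{k-1}(z_i^2-z_{i+1}^2)^2+\Big(\sum_{i=1}^kb_iz_i\Big)^4
\]
has a nonzero real zero if and only if a partition exists. Fix even integers
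$4\le l<j$ with $l/j=\theta$, and put
\[
q(z):=\|z\|^l,\qquad c(z):=\|z\|^{l-4}Q(z)+\|z\|^j .
\]
These polynomials have bounded degree. By Lemma \ref{lem:bal}, a network of type
$(c,q)$, the associated problem with $\varepsilon=1$, and $X^*$ can be computed in
polynomial time. We have $\|z\|^l\le c(z)^\theta$ and $\kappa_\theta=\infty$. By
Proposition \ref{prop:local}(ii), $X^*$ is a local minimizer and
$\theta(X^*)\ge\theta$.

If no partition exists, then $\|z\|^4\le CQ(z)$ by compactness of the unit sphere.
Hence $\|z\|^l\le Cc(z)$, and order $1$ is exact by Proposition
\ref{prop:local}(ii). If a partition exists, then $c(z)=\|z\|^j$ on a line through
the origin. Proposition \ref{prop:local}(i), applied along this line, gives
$\theta(X^*)=\theta<1$. Thus order $1$ is exact if and only if no partition exists.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAM} Abrahamsen, M., Adamaszek, A., Miltzow, T.: The art gallery problem is
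$\exists\R$-complete. J. ACM 69(1), Article 4 (2022)

\bibitem{BR} Bochnak, J., Risler, J.-J.: Sur les exposants de \L ojasiewicz.
Comment. Math. Helv. 50, 493--507 (1975)

\bibitem{BFS} Buss, J.F., Frandsen, G.S., Shallit, J.O.: The computational
complexity of some problems of linear algebra. J. Comput. Syst. Sci. 58, 572--596
(1999)

\bibitem{CSZ} Chen, R., Sun, D., Zhang, L.: On error bounds for rank-constrained
affine matrix sets. arXiv:2510.01709 (2025)

\bibitem{CLP} Chen, X., Lu, Z., Pong, T.K.: Penalty methods for a class of
non-Lipschitz optimization problems. SIAM J. Optim. 26, 1465--1492 (2016)

\bibitem{Clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York
(1983)

\bibitem{DM} van den Dries, L., Miller, C.: Geometric categories and o-minimal
structures. Duke Math. J. 84, 497--540 (1996)

\bibitem{GJ} Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San
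Francisco (1979)

\bibitem{GY} Guo, L., Ye, J.J.: Necessary optimality conditions and exact
penalization for non-Lipschitz nonlinear programs. Math. Program. 168, 571--598
(2018). Results are numbered as in arXiv:1701.04087

\bibitem{Hoffman} Hoffman, A.J.: On approximate solutions of systems of linear
inequalities. J. Res. Natl. Bur. Stand. 49, 263--265 (1952)

\bibitem{HJ} Horn, R.A., Johnson, C.R.: Topics in Matrix Analysis. Cambridge
University Press, Cambridge (1991)

\bibitem{KM} Kruger, A.Y., Mehlitz, P.: Optimality conditions, approximate
stationarity, and applications -- a story beyond Lipschitzness. arXiv:2110.07268
(2021)

\bibitem{LPR} Luo, Z.-Q., Pang, J.-S., Ralph, D.: Mathematical Programs with
Equilibrium Constraints. Cambridge University Press, Cambridge (1996)

\bibitem{Miller} Miller, C.: Expansions of the real field with power functions. Ann.
Pure Appl. Logic 68, 79--94 (1994)

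\bibitem{Mnev} Mn\"ev, N.E.: The universality theorems on the classification problem
of configuration varieties and convex polytopes varieties. In: Topology and
Geometry -- Rohlin Seminar, Lecture Notes in Math. 1346, pp. 527--543. Springer,
Berlin (1988)

\bibitem{MK} Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and
nonlinear programming. Math. Program. 39, 117--129 (1987)

\bibitem{PT} Pataki, G., Touzov, A.: How do exponential size solutions arise in
semidefinite programming? SIAM J. Optim. 34, 977--1005 (2024)

\bibitem{QPL} Qian, Y., Pan, S., Liu, Y.: Calmness of partial perturbation to
composite rank constraint systems and its applications. arXiv:2102.10373 (2021)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin
(1998)

\bibitem{Shitov} Shitov, Y.: How hard is the tensor rank? arXiv:1611.01559 (2016)

\bibitem{Sturm} Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J.
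Optim. 10, 1228--1248 (2000)

\bibitem{YueSo} Yue, M.-C., So, A.M.-C.: A perturbation inequality for the
Schatten-$p$ quasi-norm and its applications to low-rank matrix recovery.
arXiv:1209.0377 (2012)

\end{thebibliography}

\end{document}
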